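# An interior box algorithm for convex polynomial programming in quasi-polynomially many arithmetic operations

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm for minimizing a convex polynomial subject to $m\ge2$ convex polynomial inequalities, all of degree at most $d$ in $n$ variables. When the data and the radius of the search are bounded by $2^L$, it attains feasibility and optimality within $2^{-L}$ in $(nd)^{O(1)}(m\log L)^{O(\log m)}$ arithmetic operations, comparisons and function evaluations. No constraint qualification or second-order condition is needed. As a consequence, the feasibility of a system of convex polynomial inequalities with integer coefficients and total length $\ell$ (exponents in unary) can be decided exactly in $\ell^{O(\log m)}$ operations. All bounds count exact operations at unit cost, not bit operations.

*Key words:* Convex polynomial programming, exact feasibility, arithmetic complexity, trust region, degeneracy.

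## Introduction

An iterative method settles a problem exactly once its error is smaller than any nonzero value the answer can take. For linear and convex quadratic programs this threshold has polynomially many digits, so linear convergence is enough. Kozlov, Tarasov and Khachiyan [9] used this fact with the ellipsoid method. Ye and Tse [19] used it with an algorithm that repeatedly optimizes over an inscribed ellipsoid, and they proposed their approach as a basis for wider classes of convex programs.

The argument breaks down as soon as the constraints are curved. The system

$$x_1\ge \tfrac12,\qquad x_{i+1}\ge x_i^2\quad(i<n),\qquad x_n\le0$$

is infeasible, but it can be satisfied within $2^{-2^{n-1}}$. A linearly convergent method needs exponentially many steps to reach such accuracy. Newton's method doubles the number of correct digits, but only near a nondegenerate solution. This leads to the question of whether every convex polynomial program can be solved at a cost governed by the logarithm of the number of digits required.

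Several partial answers are known. Ye [18] obtained this dependence for a quadratic over a ball. Renegar [14] obtained it for arbitrary polynomial systems, at a cost exponential in $n$. Systems of $m$ quadratic constraints can be decided exactly at a cost exponential in $m$ [7]. Linear programming has recently been shown by OpenAI to be strongly polynomial (see Li, Tang and Fang [10]), and Tardos's theorem has been extended to separable convex quadratic objectives [6].

For a convex polynomial objective over a polyhedron, Slot, Steurer and Wiedmer [16] gave an algorithm polynomial in the number of digits. They list the complexity of the exact problem as unknown already in degree four. Meiburg [12] placed all such decision problems in the counting hierarchy. We know of no published subexponential operation count for general systems of convex polynomial inequalities, even in degree two.

In this paper, we obtain a count that is polynomial in $n$ and $d$ and quasi-polynomial in $m$ and $\log L$. Section 1 states the problem and regularizes it. Section 2 optimizes the dual function over a box inside the positive orthant and shows that the solution yields a cut on the logarithms of the multipliers. Section 3 shows that quasi-polynomially many cuts suffice. Sections 4 and 5 solve each box subproblem in polynomially many operations, however degenerate it is. Section 6 derives the exact result.

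Several ideas are borrowed. The box subproblem is a dual version of the subproblem in [19], and its cut resembles Chubanov's [5]. Section 3 uses multiplicative weights [11]. It also adapts the rank experts and the difference-of-convex price computation described in [10], where the recursive search is credited to OpenAI and to Soleymani and Farina. Their feedback gives a direction for every coordinate. Ours names a single coordinate, and this calls for a different recursion. The geometry in Sections 4 and 5 is a quantitative form of that of convex functions of finite type [4, 15]. Crossing long uneventful ranges of scale in few steps is an idea found in Vavasis and Ye [17].

## 1. Convex polynomial programming

We consider

CP  minimize $f_0(x)$ subject to $f_j(x)\le0$, $j=1,\dots,m$,

under two assumptions.

A1  Each $f_j$, $0\le j\le m$, is a polynomial of degree at most $d$ that is convex on $R^n$ and can be evaluated at any point.

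A2  $|f_j|\le2^L$ on $[-1,1]^n$.

We take $m\ge2$, $L\ge4$ an integer, and $d\ge2$ even. Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $\varepsilon=2^{-L}$. Let $X$ be the set of feasible points with $|x|\le2^L$. To *solve* CP is either to declare correctly that $X=\emptyset$, or to find $x$ such that

$$f_j(x)\le\varepsilon\quad(1\le j\le m),\qquad f_0(x)\le f_0(y)+\varepsilon\quad\text{for all }y\in X. \tag{1.1}$$

An *operation* is an exact addition, subtraction, multiplication, division, comparison, or evaluation of some $f_j$. Every derivative we need involves at most two distinct directions, so it can be computed by interpolation from $(d+1)^2$ values.

We use the following notation.

- "poly" is a quantity bounded by a fixed polynomial in $n,m,d,\log L$. These polynomials do not depend on the instance and are built into the algorithm.
- $A\lesssim B$ means $A\le2^{\rm poly}B$, and $A\approx B$ means $A\lesssim B\lesssim A$.
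- $\tilde O(\theta)$ is a number, vector, matrix or polynomial whose entries or coefficients are $\lesssim\theta$ in absolute value.
- A number is *tame* if it lies between $2^{-L\cdot{\rm poly}}$ and $2^{L\cdot{\rm poly}}$.

We also use two standard facts.

(F1) If a polynomial of degree at most $d$ is bounded by $A$ in absolute value on $[0,1]^n$, its coefficients are $\tilde O(A)$. This follows from repeated use of Markov's inequality.

(F2) Given values and subgradients of a convex function on a ball, the ellipsoid method finds a point of the ball whose value is within $\gamma(\max-\min)$ of the minimum. The number of operations is polynomial in $n$ and $\log(1/\gamma)$ [8]. Square roots are needed only to polynomially many digits.

Now put

$$\eta=\varepsilon^3/4,\qquad f(x)=f_0(x)+\eta|x|^2,\qquad c_j(x)=f_j(x)-\varepsilon/2,$$

and define the dual function

$$q(\lambda)=\min_x\Big\{f(x)+\sum_{j=1}^m\lambda_jc_j(x)\Big\},\qquad\lambda\ge0.$$

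If $X\ne\emptyset$, the problem of minimizing $f$ subject to $c_j\le0$ is strongly convex and strictly feasible. Let $x^\circ$, $z^\circ$ and $\lambda^\circ$ be its solution, its value and an optimal multiplier vector.

**Lemma 1.1.** *There are a tame number $\varepsilon_1$ and an integer $R\le L\cdot{\rm poly}$, depending only on $n,m,d,L$, for which the following hold whenever $X\ne\emptyset$.*

(a) *Every $x$ with $\eta|x-x^\circ|^2\le2\varepsilon_1$ satisfies* (1.1).

(b) *There is a positive vector $\bar\lambda\ge\lambda^\circ$ with $q(\bar\lambda)\ge z^\circ-\varepsilon_1$ and $|\lfloor\log\bar\lambda_j\rfloor|\le R/2$ for all $j$.*

**Proof.** By (F1), the coefficients of the $f_j$ have a tame upper bound. For $y\in X$,

$$f(0)+\nabla f(0)x^\circ+\eta|x^\circ|^2\le z^\circ\le f(y)-\frac\varepsilon2\sum_j\lambda_j^\circ.$$

This gives tame upper bounds on $|x^\circ|$, $|z^\circ|$ and $\lambda^\circ$. Hence there is also one on the values and gradients of the $f_j$ within distance 1 of $x^\circ$. Since $f_j(x^\circ)\le\varepsilon/2$ for $j\ge1$ and $f_0(x^\circ)\le f_0(y)+\varepsilon/4$, part (a) holds for a small tame $\varepsilon_1$.

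The Lagrangian at $\lambda^\circ$ is at least $z^\circ+\eta|x-x^\circ|^2$. Let $\bar\lambda_j=\lambda^\circ_j+\sigma$, and bound $c=\sum c_j$ below by its tangent at $x^\circ$. Then

$$q(\bar\lambda)\ge z^\circ-\sigma|c(x^\circ)|-\sigma^2|\nabla c(x^\circ)|^2/(4\eta).$$

A small tame $\sigma$ gives (b). □

We call the points in (a) *good*. Our algorithm produces a list of points that contains a good one whenever $X\neq\emptyset$. Among the listed points that satisfy all constraints within $\varepsilon$, it returns one with the least $f_0$. If there is none, it declares $X=\emptyset$. This solves CP.

## 2. The interior box subproblem

Let $N=m+1$. The unknown that we search for is the integer vector

$$a=(0,\lfloor\log\bar\lambda_1\rfloor,\dots,\lfloor\log\bar\lambda_m\rfloor),$$

indexed by $0,\dots,m$. Its *spread*, the largest entry minus the smallest, is at most $R$. A guess is an integer vector $p\in[0,2NR]^N$. We call an index $k$ an *$(r,\mu)$-answer at $p$* if at least $r$ indices $j$ satisfy

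$$a_j-p_j\ge a_k-p_k+\mu.$$

Fix a positive integer $\mu_0={\rm poly}$, to be specified in Section 3, and let $\kappa=2^{\mu_0+2}m$. For a guess $p$, put

$$\lambda_j=2^{p_j-p_0},\qquad g_0=f,\qquad g_j=\lambda_jc_j\quad(1\le j\le m).$$

With $\kappa_1=\kappa$, $\kappa_2=2\kappa$ and $\kappa_3=4\kappa$, define

$$\Phi_i(x)=g_0(x)+\sum_{j=1}^m\max\{g_j(x)/\kappa_i,\ \kappa_ig_j(x)\}.$$

Minimizing $\Phi_i$ is dual to maximizing $q$ over the box $[\lambda/\kappa_i,\kappa_i\lambda]$. These functions are convex, and

$$\Phi_{i+1}(x)-\Phi_i(x)\ge\frac1{4\kappa}\sum_{j=1}^m|g_j(x)|. \tag{2.1}$$

Let $x^*$ minimize $\Phi_3$, let $\Phi^*=\Phi_3(x^*)$, and let $\zeta=2^{-4NR}\varepsilon_1$. The subproblem is

SP  find $x,y$ and $\delta>0$ such that $\Phi_3(x)\le\Phi^*+\delta$ and either

$$\Phi_1(y)<\Phi^*-\delta \tag{2.2a}$$

or

$$\delta+\sum_{j=1}^m|g_j(x)|\le\zeta. \tag{2.2b}$$

From a solution of SP we read off a *label* $k$. Let $P$ and $Q$ be the sums of the positive and negative parts of $g_1(y),\dots,g_m(y)$, so that $P,Q\ge0$. If $P\ge Q/\kappa$, put $k=0$. Otherwise let $k\ge1$ minimize $g_k(y)$.

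**Lemma 2.1.** *Let $X\ne\emptyset$. Then $x$ is good, or the label is a $(1,\mu_0)$-answer at $p$.*

**Proof.** Suppose that $x$ is not good. We have $\Phi_3(x^\circ)\le z^\circ$, and $\Phi_3(v)\ge\Phi^*+\eta|v-x^*|^2$ for all $v$. Hence $\eta|x-x^\circ|^2\le2(\delta+z^\circ-\Phi^*)$, and so

$$\delta+z^\circ-\Phi^*>\varepsilon_1. \tag{2.3}$$

Let $\beta_0=1$, $\beta_j=\bar\lambda_j/\lambda_j$ and $\beta=\max_j\beta_j$. Then $2\beta\le2^{4NR}$. Also,

$$z^\circ\le f(x)+\sum_{j\ge1}\lambda_j^\circ c_j(x)\le\Phi_3(x)+2\beta\sum_{j\ge1}|g_j(x)|.$$

Under (2.2b) this would give $\delta+z^\circ-\Phi^*\le2\beta\zeta\le\varepsilon_1$, contrary to (2.3). Thus (2.2a) holds, and

$$\Phi_1(y)<z^\circ-\varepsilon_1\le q(\bar\lambda)\le g_0(y)+\sum_{j\ge1}\beta_jg_j(y).$$

Separating the signs gives

$$\kappa P+\sum_{j\ge1}\beta_j\max\{-g_j(y),0\}<\beta P+Q/\kappa.$$

If $P\ge Q/\kappa$, then $P>0$ and $\beta>\kappa-1$. Otherwise $\beta_kQ/m<(\beta+1)Q/\kappa$. In both cases $\beta_k\le2m\beta/\kappa=2^{-\mu_0-1}\beta$. Since $\log\beta_j-(a_j-p_j+p_0)\in[0,1)$ for every $j$, the lemma follows. □

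## 3. Searching for the multipliers

Correcting the labelled coordinate by $\mu_0$ at each step would take a number of steps proportional to $R$. Instead, we turn a procedure giving $(r,\mu)$-answers into one giving $(2r,\mu-M)$-answers. After $\lceil\log N\rceil$ doublings the requested answer cannot exist, so some subproblem must have produced a good point.

Put

$$W_0=N^2(2NR+2)^2,\qquad T=4N^3(2+\lceil\log W_0\rceil),\qquad M=NT.$$

Enlarge $R$ by a polynomial factor, if necessary, so that $M\le R$. For integer $v$ define

$$\chi(v)=\max\{0,\min\{1,(v+1)/M\}\},\qquad\psi(v)=\sum_{i<v}\chi(i).$$

The function $\psi$ is convex and nondecreasing, and it vanishes for $v\le0$.

Fix $p$ and an integer bound $R'\in[R,2NR]$ on the spread of $a-p$. An *expert* is a pair of distinct indices $\{j,k\}$ together with integers $u_j,u_k\in[-1,R']$. Each expert has a positive weight $\omega$, and $W$ is the total weight. There are at most $W_0$ experts.

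We ask for answers at points $p+h$ with integer $h\ge0$. Write $v_j=u_j-h_j$. When the answer is $k$, an expert containing $k$ and another index $j$ receives the payoff

$$\frac1M+\chi(v_k)\ \text{ if }v_j>v_k,\qquad\frac1M-\chi(v_k)\ \text{ if }v_j\le v_k.$$

All other experts receive zero. Let $\pi_k(h)$ be the weighted sum of the payoffs.

**Algorithm 3.1.**

Set all weights to 1 and the score of each index to 0.

**Repeat**

1. Compute $h$ by Lemma 3.1 below, and obtain an answer $k$ at $p+h$.
2. Multiply each weight by $1+\text{payoff}/(4N)$.
3. Add 1 to the score of $k$ if $h_k=0$, and $1/M$ otherwise.

**until** some score reaches $T$. Return that index.

There are at most $NTM=M^2$ rounds, and at most $M$ of them have $h_k=0$.

**Lemma 3.1.** *In each round one can find, in* poly *operations, an integer vector $h\in[0,R']^N$ with $\pi_k(h)\le0$ whenever $h_k>0$, and $\pi_k(h)\le5W/M$ for all $k$.*

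**Proof.** Let $e_k$ be the $k$th unit vector and $e$ the vector of ones. Define

$$C(h)=\sum\omega\Big[2\psi(\max\{v_j,v_k\})+\frac{h_j+h_k}M\Big],\qquad D_k(h)=\sum_{\text{experts containing }k}\omega\,\chi(v_k).$$

Then $\pi_k(h)=C(h)-C(h-e_k)+D_k(h)$. The vector $D(h)$ is nonnegative and nonincreasing in $h$, and its entries sum to at most $2W$.

Because $\psi$ is convex and nondecreasing,

$$C(h)+C(h')\ge C(\lceil(h+h')/2\rceil)+C(\lfloor(h+h')/2\rfloor).$$

Functions with this property are called L$^\natural$-convex. They are submodular, and they can be minimized over the integer points of $[0,R']^N$ with a number of evaluations and operations polynomial in $N$ and $\log R'$ [13, Chapters 7 and 10]. Adding a linear function preserves the property.

For each index pair, the weights are constant on the cells cut out by polynomially many lines on which $u_j$, $u_k$ or $u_j-u_k$ is constant. Thus $C$ and $D$ can be evaluated by summing polynomials of degree at most two over the lattice points of polynomially many such cells. These sums have closed forms, and all numbers involved have polynomially many bits.

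Start from $h^0=0$. Let $h^{i+1}$ minimize $C(h)+D(h^i)\cdot h$ over all integer $h\ge0$. Every minimizer lies in $[0,R']^N$, since lowering a larger coordinate reduces the objective.

We can arrange that $h^{i+1}\ge h^i$. This is automatic for $i=0$. For $i\ge1$, let $h'$ be any minimizer, and let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Submodularity, the optimality of $h^i$, and $D(h^i)\le D(h^{i-1})$ give

$$C(h'\vee h^i)-C(h')\le C(h^i)-C(h'\wedge h^i)\le-D(h^i)\cdot(h'\vee h^i-h').$$

So $h'\vee h^i$ is also a minimizer.

The vectors $D(h^i)$ therefore decrease. Within $2M+1$ steps we reach $\hat D=D(h^i)$ and $h=h^{i+1}$ with $\hat D\ge D(h)$ and $(\hat D-D(h))\cdot e\le W/M$. If $h_k>0$, comparing $h$ with $h-e_k$ gives $\pi_k(h)\le0$.

For any $k$, comparing $h$ with $h-e_k+e$ gives

$$\pi_k(h)\le C(h-e_k+e)-C(h-e_k)+\hat D\cdot e.$$

Since $\chi$ is nondecreasing with increments at most $1/M$,

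$$C(h-e_k+e)-C(h-e_k)\le\frac{4W}M-2\sum\omega\,\chi(\max\{v_j,v_l\})\le\frac{4W}M-D(h)\cdot e,$$

where $\{j,l\}$ denotes the indices of each expert. Hence $\pi_k(h)\le5W/M$. □

**Lemma 3.2.** *Let $r\ge1$ and $\mu>M$ be integers. If every answer received by Algorithm* 3.1 *is an $(r,\mu)$-answer, then its output is a $(2r,\mu-M)$-answer at $p$.*

**Proof.** Let $k_0$ be the output, $b=a-p$, and $t=b_{k_0}+\mu-M$. Suppose that $B'=\{j:b_j\ge t\}$ has at most $2r-1$ elements.

Let $B=B'\cup\{k_0\}$. Put $u_j=b_j-t$ for $j\in B'$, and $u_{k_0}=M-1$. If $B'$ is empty, add one more index $j$ to $B$ and put $u_j=-1$. Then $2\le|B|\le2r$. Each pair in $B$, with these values, is an expert. Let $\Omega$ be the sum of the natural logarithms of their weights.

Consider a round whose answer is $k\in B$. Suppose first that $v_k\ge0$. At least $r$ indices $j$ satisfy

$$b_j-t-h_j\ge b_k-t-h_k+\mu\ge v_k+1>0.$$

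Because $h_j\ge0$, these indices lie in $B'$, and they have $v_j>v_k$. They form a strict majority of $B\setminus\{k\}$. So the payoffs of our experts sum to at least $\gamma=1/M+\chi(v_k)$. The same bound is immediate if $v_k<0$.

The squares of these payoffs sum to at most $2N\gamma$. By $\ln(1+z)\ge z-z^2$, the quantity $\Omega$ grows by at least $\gamma/(8N)$. Answers outside $B$ leave it unchanged. When $k=k_0$, the number $\gamma$ is at least the increase in the score, since $\chi(M-1)=1$. At termination, therefore, $\Omega\ge T/(8N)$.

On the other hand, Lemma 3.1 gives $W\le W_0\exp(5/(4N))$ throughout. Hence $\Omega\le\frac12N^2(1+\ln W_0)$, which contradicts the choice of $T$. □

**Theorem 3.1.** *CP can be solved with $(m\log R)^{O(\log m)}$ solutions of* SP *and* poly *further operations for each.*

**Proof.** Let $H=\lceil\log N\rceil$ and $\mu_0=HM+1$. Nest Algorithm 3.1 to depth $H$, starting at $p=0$. At depth $i=0,\dots,H-1$, use $R'=2^iR$. This bounds the spread of $a-p$, and all guesses lie in $[0,2NR]^N$. The innermost answers are the labels of SP, and there are at most $M^{2H}$ of them.

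Suppose that $X\ne\emptyset$ and that none of the points $x$ returned by SP is good. By Lemmas 2.1 and 3.2, the outermost call returns a $(2^H,1)$-answer. This is impossible because $2^H\ge N$. □

## 4. Solving the box subproblem

Fix $p$. The coefficients of $g_0,\dots,g_m$ have a tame upper bound. Let $F=\sum_{j=0}^mg_j$, and define

$$\Gamma_x(h)=F(x+h)+F(x-h)-2F(x)+\sum_{j=0}^m|\nabla g_j(x)h|.$$

This function is convex and even in $h$. It is at least $2\eta|h|^2$, and it bounds each $|g_j(x+h)-g_j(x)|$.

For a *level* $s$, let $\delta_s=2^{-s}$, and let $\|\cdot\|_{x,s}$ be the norm whose unit ball is $\{h:\Gamma_x(h)\le\delta_s\}$. By convexity,

$$\|h\|_{x,s}\le\|h\|_{x,t}\le2^{t-s}\|h\|_{x,s}\qquad(s\le t). \tag{4.1}$$

For $t\ge0$ we can write $\Gamma_x(th)=\sum_{k\in\mathcal K}\gamma_k(h)t^k$, where $\mathcal K=\{1,2,4,6,\dots,d\}$.

**Lemma 4.1.**

(a) *$\|h\|_{x,s}\approx\max_k(2^s|\gamma_k(h)|)^{1/k}$. Moreover, $\|h\|_{x,s}\lesssim1$ if and only if $\Gamma_x(h)\lesssim\delta_s$, and likewise with $\gtrsim$.*

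(b) *If $\|y-x\|_{x,s}\lesssim1$, then $\|\cdot\|_{y,t}\approx\|\cdot\|_{x,t}$ for all $t\le s$.*

**Proof.** For $0\le t\le1$ we have $0\le\Gamma_x(th)\le\Gamma_x(h)$. So (F1) gives $\Gamma_x(h)\approx\max_k|\gamma_k(h)|$. Applying this to $h$ and to $h/\|h\|_{x,s}$ proves (a).

For (b), let $\varphi_j\ge0$ be $g_j$ minus its tangent at $x$. Both the second difference of $g_j$ at $y$ and $|\nabla\varphi_j(y)h|$ are at most $\varphi_j(y+h)+\varphi_j(y-h)$. By convexity,

$$2\varphi_j(y\pm h)\le\varphi_j(x+2(y-x))+\varphi_j(x\pm2h).$$

Summing over $j$ and using $\Gamma_x(2h)\lesssim\Gamma_x(h)$, we obtain

$$\Gamma_y(h)\lesssim\Gamma_x(h)+\Gamma_x(y-x).$$

This gives one comparison of the norms. Taking $h=x-y$ shows that the hypothesis also holds with $x$ and $y$ exchanged, which gives the other. □

A matrix $U$ is a *$K$-frame* for a norm if $|y|/K\le\|Uy\|\le K|y|$ for all $y$. It is a *frame* if $K\lesssim1$.

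**Procedure 4.1.** Given $x$, $s$ and a basis $u_1,\dots,u_n$, do the following for $j=1,\dots,n$.

1. By bisection on the exponent, multiply $u_j$ by a power of 2 so that $\Gamma_x(u_j/2)<\delta_s\le\Gamma_x(u_j)$.
2. Take a subgradient $l_j$ of $\Gamma_x$ at $u_j$, and scale it so that $l_ju_j=1$.
3. Replace $u_i$ by $u_i-(l_ju_i)u_j$ for all $i>j$.

The procedure preserves each ${\rm span}(u_1,\dots,u_j)$. We have $\|u_j\|_{x,s}\le2$ and $|l_jh|\le\|h\|_{x,s}$. So the final matrix $(l_ju_i)$ is unit triangular with entries of size at most 2. It follows that the output is a $K_0$-frame for $\|\cdot\|_{x,s}$, with $K_0=2\sqrt n\,3^n$, whatever the input. If the input is a $K$-frame, the exponents in step 1 are at most $\log K+2n+1$ in absolute value.

Next we define a local test that certifies a global lower bound. For $i=1,2$, ${\rm TEST}_i(x,s)$ applies Procedure 4.1 to the identity matrix, obtains $U$, and forms the ellipsoid

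$$\mathcal E=\{x+Uv:|v|\le K_1\},$$

where $K_1\lesssim1$ is chosen below. It finds $y\in\mathcal E$ with $\Phi_i(y)\le\min_{\mathcal E}\Phi_i+\delta_s$. The test *passes* if $\Phi_i(y)\ge\Phi_3(x)-2\delta_s$. Each of the three functions varies by $\lesssim\delta_s$ on $\mathcal E$, so (F2) applies at polynomial cost.

**Lemma 4.2.** *Suppose that ${\rm TEST}_i(x,s)$ passes. Then every $v$ with $\Phi_{i+1}(v)\le\Phi_3(x)$ lies in $\mathcal E$ and satisfies $\sum_{j\ge1}|g_j(v)|\le12\kappa\delta_s$. This applies in particular to $x$ and $x^*$. Moreover,*

$$\min\Phi_{i+1}\ge\Phi_3(x)-3\delta_s.$$

**Proof.** Let $Z=\{v:\Phi_{i+1}(v)\le\Phi_3(x)\}$. This convex set contains $x$ and $x^*$. On $Z\cap\mathcal E$,

$$\Phi_3(x)-3\delta_s\le\Phi_i\le\Phi_{i+1}\le\Phi_3(x).$$

By (2.1), $\sum_{j\ge1}|g_j|\le12\kappa\delta_s$ there. Consequently $g_0$ also varies by $\lesssim\delta_s$ there.

For $v\in Z\cap\mathcal E$, apply (F1) to each $g_j-g_j(x)$ on the segment from $x$ to $v$. This gives $\Gamma_x(v-x)\lesssim\delta_s$. Hence $\|v-x\|_{x,s}\le K_2$ for some $K_2\lesssim1$ that does not depend on $K_1$.

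Choose $K_1=2K_0K_2$. Then $Z$ does not meet the boundary of $\mathcal E$, so $Z\subset\mathcal E$. All the claims follow. □

From now on write $\|\cdot\|_s=\|\cdot\|_{x^*,s}$. For $h\ne0$, with $\gamma_k$ taken at $x^*$, put

$$\nu_h(s)=\max_{k\in\mathcal K}\frac{s+\log|\gamma_k(h)|}k.$$

By Lemma 4.1, $|\log\|h\|_s-\nu_h(s)|\le{\rm poly}$. The function $\nu_h$ is convex and piecewise linear. Its slopes belong to $\{1/k:k\in\mathcal K\}$, and distinct members of this set differ by at least $2/d^2$. Slope $1/k$ means that the degree-$k$ term dominates along $h$ at that level. Although $x^*$ is unknown, these degrees can be measured.

**Lemma 4.3.** *There is a positive integer $w={\rm poly}$ with the following property. Suppose that ${\rm TEST}_1(x,s)$ passes. With two calls of Procedure* 4.1 *and* poly *further operations, one can compute a basis $b_1,\dots,b_n$ and degrees $k_1\le\dots\le k_n$ in $\mathcal K$ such that, for every $i$ and $h\neq0$:*

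(a) *if $h\in{\rm span}(b_1,\dots,b_i)$, the left derivative of $\nu_h$ at $s$ is at least $1/k_i$;*

(b) *if $h\in{\rm span}(b_i,\dots,b_n)$, the right derivative of $\nu_h$ at $s-w$ is at most $1/k_i$.*

**Proof.** Compute $U$ and $U'$ by Procedure 4.1 at $(x,s-w)$ and $(x,s)$. By Lemmas 4.1 and 4.2, they are frames for $\|\cdot\|_{s-w}$ and $\|\cdot\|_s$, with constants independent of $w$.

Gaussian elimination with complete pivoting gives $(U')^{-1}U=A_1\Delta A_2$, where $\Delta$ is diagonal and $A_1^{\pm1},A_2^{\pm1}$ have norm $\lesssim1$. Order the entries so that $|\Delta_1|\ge\dots\ge|\Delta_n|$, and let $b_i$ be the columns of $UA_2^{-1}$. For $h=\sum y_ib_i$,

$$\|h\|_{s-w}\approx|y|,\qquad\|h\|_s\approx|\Delta y|.$$

Let $\sigma_i=\lfloor\log|\Delta_i|\rfloor$, which has size poly by (4.1). The increase $\nu_h(s)-\nu_h(s-w)$ is at least $\sigma_i-E$ in case (a) and at most $\sigma_i+E$ in case (b). Here $E={\rm poly}$ is a positive integer independent of $w$.

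Take $w=2d^2E$, and let $1/k_i$ be the admissible slope nearest to $\sigma_i/w$, with ties resolved upward. Since $E/w$ is less than half the gap between admissible slopes, convexity of $\nu_h$ gives (a) and (b). □

The next procedure estimates $x^*$ from these degrees. In one variable, a $k$th power is centered at the zero of its $(k-1)$st derivative. Step 2 applies this idea along directions that it makes conjugate as it goes. Let $J$ be the Jacobian of $(g_0,\dots,g_m)$.

**Procedure 4.2.**

1. Apply Procedure 4.1 at $(x,s)$ to the stored basis (see Algorithm 4.1), obtaining $u_1,\dots,u_n$. Let $U_1$ and $U_2$ be copies of the columns of degrees 1 and 2. Set $z=x$.
2. For each $j$ with $k_j\ge2$, in increasing order, let $\varphi=\partial_{u_j}^{k_j-1}F$ and $l=\nabla\varphi(z)$. Replace $u_i$ by $u_i-(lu_i/lu_j)u_j$ for all $i>j$. If $k_j\ge4$, also replace $z$ by $z-(\varphi(z)/lu_j)u_j$.
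3. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $J(z)U_1$. Find $\xi$ minimizing the Frobenius norm of $\Pi\,(J(z)+\partial_{U_2\xi}J(z))\,U_2$, and add $U_2\xi$ to $z$.
4. Find $\xi$ minimizing $\sum_{j\ge1}(g_j(z)+\nabla g_j(z)U_1\xi)^2$, and add $U_1\xi$ to $z$.

Steps 3 and 4 are linear least-squares problems. Each is skipped if it has no unknowns.

Choose an integer $S$ with $w\le S\le L\cdot{\rm poly}$ such that $\Phi_3(0)-\Phi^*\le2^S$ and $(1+12\kappa)2^{-S}\le\zeta$. Strong convexity and the bounds on the coefficients provide such an $S$ in advance.

**Algorithm 4.1.**

Set $x=0$ and $s=-S$.

**Repeat**

1. Run ${\rm TEST}_1(x,s)$. If it fails, with point $y$, return $(x,y,\delta_s)$. If it passes and $s\ge S$, return $(x,x,\delta_s)$.
2. Compute a basis and degrees by Lemma 4.3. Store the basis only if this is the first iteration or the degrees have changed.
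3. Compute $z$ by Procedure 4.2.
4. Run ${\rm TEST}_2(z,s+\tau+2)$ for $\tau=w,2w,4w,\dots$, up to $S$. If some test passes, take the largest such $\tau$ and replace $(x,s)$ by $(z,s+\tau)$. Otherwise replace $x$ by a point minimizing $\Phi_3$ within $\delta_{s+w}$ over the ellipsoid of step 1, and increase $s$ by $w$.

By Lemma 4.2, both alternatives in step 4 preserve $\Phi_3(x)\le\Phi^*+\delta_s$. The first exit in step 1 then gives (2.2a), and the second gives (2.2b). Thus the output solves SP.

**Remark 4.1.** All levels used are $O(S)$ in absolute value. Every point with $\Phi_3\le\Phi^*+2^S$ has tamely bounded length. At such points all our norms are within tame factors of the Euclidean norm. The exponents in Procedure 4.1 are then at most $L\cdot{\rm poly}$, and the bisections cost poly operations.

We cut every bisection off at this bound, and a test in step 4 that reaches the cut-off counts as failed. If Procedure 4.2 meets a zero divisor or a singular system, all tests in step 4 count as failed. Each iteration therefore costs poly operations.

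## 5. Number of iterations

A *phase* is a maximal sequence of consecutive iterations that compute the same degrees in step 2.

**Lemma 5.1.** *There are at most $nd$ phases.*

**Proof.** Consider two iterations at levels $s$ and $s'\ge s+w$, with bases $b,b'$ and degrees $k,k'$. Some nonzero $h$ lies in both ${\rm span}(b_1,\dots,b_i)$ and ${\rm span}(b'_i,\dots,b'_n)$. Lemma 4.3 and the convexity of $\nu_h$ give $1/k_i\le1/k'_i$. So no degree ever increases, and each can decrease at most $d/2$ times. □

Fix a phase whose first level is $s_0$ and whose last level is $s_1+w$. Consider one of its iterations, at a level $s\in[s_0,s_1]$, and put

$$\rho=\min\{s-s_0,\ s_1-s\},\qquad\theta=2^{-\rho/d^3}.$$

In the next three lemmas we assume that $\rho\ge\rho_0$, where $\rho_0={\rm poly}$ is sufficiently large.

**Lemma 5.2.** *There is a matrix $V$ such that $V\,{\rm diag}(2^{-(t-s)/k_i})$ is a frame for $\|\cdot\|_t$ for every $t\in[s_0,s_1]$. For each $k$, its columns of degree at most $k$ span the same subspace as the corresponding stored basis vectors.*

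**Proof.** Let $b$ and $b'$ be the bases of the first and last iterations of the phase. Thus $b$ is the stored basis. If degree $k$ occupies positions $i_0,\dots,i_1$, choose a subspace

$$V_k\subset{\rm span}(b_1,\dots,b_{i_1})\cap{\rm span}(b'_{i_0},\dots,b'_n)$$

of dimension $i_1-i_0+1$. By Lemma 4.3, $\nu_h$ has slope $1/k$ throughout $[s_0,s_1]$ for every nonzero $h\in V_k$. Hence $\|h\|_t\approx2^{(t-s)/k}\|h\|_s$ on this interval.

Take $h_k\in V_k$, not all zero, and $t\in[s_0,s_1]$. The functions $\nu_{h_k}$ of the nonzero $h_k$ are affine on the interval, with slopes at least $2/d^2$ apart. Two of the norms $\|h_k\|_{t'}$ can therefore be within a factor $2d$ of each other only for $t'$ in an interval of length poly.

So there is $t'\in[s_0,s_1]$, with $|t'-t|\le{\rm poly}$, at which one of these norms exceeds all the others by a factor $2d$. At that level, $\|\sum h_k\|_{t'}\ge\frac12\max\|h_k\|_{t'}$. By (4.1),

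$$\Big\|\sum h_k\Big\|_t\approx\max_k\|h_k\|_t.$$

In particular, the $V_k$ are independent, and the claim about spans follows by counting dimensions. For the columns of $V$, take in each $V_k$ a frame for the restriction of $\|\cdot\|_s$. □

We now use coordinates $y$ in which a point is $x^*+Vy$. The coordinates of degree $k$ form *block $k$*. Put

$$G_j(y)=\frac{g_j(x^*+Vy)-g_j(x^*)}{\delta_s},\qquad H=\sum_{j=0}^mG_j.$$

Give the monomial $y^\alpha$ the weight $\sum_i\alpha_i/k_i$. Apply Lemmas 4.1 and 5.2 and (F1) at the two levels $t=s\pm\rho$. They show that a monomial of weight $\omega$ has, in each $G_j$, a coefficient $\tilde O(2^{-\rho|\omega-1|})$. Thus

$$\text{all coefficients are }\tilde O(1),\text{ and those with }|\omega-1|\ge1/d^2\text{ are }\tilde O(\theta^d). \tag{5.1}$$

For $k\ge2$, let $H_k$ be the part of $H$ that has degree $k$ and involves only block $k$.

**Lemma 5.3.** *Let $u$ be a unit vector in block $k\ge2$. Then $H_k(u)\gtrsim1$ and, as polynomials in $y$,*

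$$\frac{\partial_u^{k-1}H(y)}{(k-1)!}=\nabla H_k(u)\,y+\tilde O(\theta).$$

**Proof.** By Lemma 4.1 and (5.1),

$$1\lesssim\Gamma_{x^*}(Vu)/\delta_s=2H_k(u)+\tilde O(\theta^d),$$

which gives the first claim.

Write $H(y+tu)=\sum_rt^rP_r(y)$. The polynomial in the second claim is $P_{k-1}$. For $r\ge k$, the nonconstant terms of $P_r$ come from monomials of weight at least $1+1/d$, so $\nabla^2P_r=\tilde O(\theta^d)$.

The matrix $\sum_rt^r\nabla^2P_r(y)$ is positive semidefinite for every $t$. Take $t=\pm1/\theta$, and recall that $k-1$ is odd. On the unit cube we obtain

$$\theta^{1-k}\|\nabla^2P_{k-1}(y)\|\lesssim\theta^{2-k}+1.$$

By (F1), the nonlinear terms of $P_{k-1}$ are $\tilde O(\theta)$.

Its constant term comes from weight $1-1/k$. A linear term in another block $k'$ comes from weight $1-1/k+1/k'$. Both are small by (5.1). The linear terms in block $k$ are exactly $\nabla H_k(u)y$. □

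**Lemma 5.4.** *Procedure* 4.2 *is well defined at this iteration, and its output satisfies $\|z-x^*\|_s\lesssim\theta$.*

**Proof.** The procedure is invariant under affine changes of coordinates, so we follow it in the coordinates $y$. After step 1, the matrix $U$ is block upper triangular by Lemma 5.2. By Lemmas 4.1 and 4.2, $U$, $U^{-1}$ and $z$ are $\tilde O(1)$.

*Step 2.* Consider first an ideal run that uses $l_j=\nabla H_{k_j}(u_j)$ in place of $l$, and $l_jz$ in place of $\varphi(z)$. The coordinates outside block 1 evolve independently of block 1. For the moment we consider only those coordinates and the columns of degree at least 2.

We claim that $u_j$ lies in block $k_j$ when its turn comes. It never acquires components in later blocks. By induction, it is annihilated by all earlier functionals $l_i$. The functionals belonging to an earlier block form a basis of the dual of that block, because their matrix $(l_iu_{i'})$ is triangular with nonzero diagonal. So $u_j$ has no components in earlier blocks. It is nonzero because the column operations preserve the determinant. This proves the claim.

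Now $l_ju_j=k_jH_{k_j}(u_j)\gtrsim|u_j|^{k_j}$. The map $v\mapsto v-(l_jv/l_ju_j)u_j$ does not depend on the length of $u_j$, so its norm is $\lesssim1$ uniformly in $j$. All vectors therefore remain $\tilde O(1)$ through the at most $n$ steps. The preserved determinant then gives $|u_j|\gtrsim1$.

Consequently all pivots are $\gtrsim1$ and all multipliers are $\tilde O(1)$. The components in block 1 thus remain $\tilde O(1)$ as well. At the end, $z$ is annihilated by all $l_j$ with $k_j\ge4$, so it vanishes in every block $k\ge4$.

We now compare this with the actual run. The actual steps use only derivatives of order at least two. By (5.1), a nonlinear monomial containing a variable of block 1 has coefficient $\tilde O(\theta^d)$. Together with Lemma 5.3, this shows that an actual step, applied to an ideal state $(U,z)$, differs from the ideal step by $\tilde O(\theta)$.

An actual step is a rational function of the state, of degree $O(d)$ and with coefficients $\tilde O(1)$. Its denominator is $\gtrsim1$ at the ideal state. Hence there is one $K\lesssim1$ such that every step is $K$-Lipschitz within distance $1/K$ of its ideal state. The accumulated error is $\lesssim(K+1)^n\theta\lesssim\theta$, and it stays below $1/K$ when $\rho_0$ is large. Thus after step 2, $z=\tilde O(1)$, and its blocks $k\ge4$ are $\tilde O(\theta)$.

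*Step 3.* The columns of $U_1$ and $U_2$ lie in blocks 1 and 2. On these two blocks, (5.1) gives

$$(G_0,\dots,G_m)=Ay_{(1)}+Q(y_{(2)})+\tilde O(\theta),$$

where $A$ is the exact linear part in block 1 and $Q$ is the exact quadratic part in block 2. Each $Q_j$ is positive semidefinite, and $\sum_jQ_j=H_2$. Applying Lemma 4.1 to vectors in block 1 gives $|Ay_{(1)}|\gtrsim|y_{(1)}|$.

Since $x^*$ minimizes $\Phi_3$, there is a row vector $v=(1,v_1,\dots,v_m)$ with $1/(4\kappa)\le v_j\le4\kappa$ and $vJ(x^*)=0$. In particular, $vA=0$.

Let $\bar\Pi$ project onto the orthogonal complement of the range of $A$. Then $\Pi=\bar\Pi+\tilde O(\theta)$ and $v\bar\Pi=v$. Writing $Q'$ for the Jacobian of $Q$, we have

$$v\,\bar\Pi\,Q'(y_{(2)})\,y_{(2)}=2\sum_jv_jQ_j(y_{(2)})\gtrsim|y_{(2)}|^2.$$

So the linear map $y_{(2)}\mapsto\bar\Pi Q'(y_{(2)})$ has smallest singular value $\gtrsim1$.

Let $\bar U_2$ be the block 2 part of $U_2$. Its inverse is $\tilde O(1)$. Up to errors $\tilde O(\theta)$ in the data, step 3 minimizes the norm of

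$$\bar\Pi\,Q'(z_{(2)}+\bar U_2\xi)\,\bar U_2.$$

This least-squares problem has smallest singular value $\gtrsim1$, and it has zero residual at $z_{(2)}+\bar U_2\xi=0$. Hence step 3 makes $z_{(2)}=\tilde O(\theta)$. It keeps $z_{(1)}=\tilde O(1)$ and leaves the later blocks unchanged.

*Step 4.* The last iteration of the phase passed ${\rm TEST}_1$. By Lemma 4.2, $g_j(x^*)/\delta_s=\tilde O(2^{-\rho})$ for $j\ge1$. Let $A'$ consist of rows $1,\dots,m$ of $A$. Up to errors $\tilde O(\theta)$ in the data, step 4 minimizes $|A'(z_{(1)}+U_1\xi)|$.

Because $vA=0$, the remaining row of $A$ is a combination of the rows of $A'$ with coefficients $\tilde O(1)$. So $A'$ also has smallest singular value $\gtrsim1$. Step 4 therefore makes $z_{(1)}=\tilde O(\theta)$, and it changes no other block. □

**Theorem 5.1.** *Algorithm* 4.1 *solves* SP *in a number of operations polynomial in $n,m,d$ and $\log L$.*

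**Proof.** Consider an iteration with $\rho\ge\rho_0$. Lemma 5.4 gives $\Gamma_{x^*}(z-x^*)\lesssim\theta\delta_s$, so $\Phi_3(z)-\Phi^*\lesssim\theta\delta_s$. Lemma 4.2, applied to the last iteration of the phase, gives $\min\Phi_2\ge\Phi^*-3\delta_{s_1}$. Therefore

$$\Phi_3(z)-\min\Phi_2\lesssim2^{-\rho/d^3}\delta_s.$$

For large $\rho_0$, the test in step 4 passes for every $\tau\le\rho/(2d^3)$. The level then advances by at least $\rho/(4d^3)$. Every other iteration that does not stop advances it by at least $w$.

Thus each iteration in $[s_0,s_1]$ advances the level by at least $\max\{1,\rho/{\rm poly}\}$. The distance from $s_0$ grows geometrically up to the midpoint of the interval, and the distance to $s_1$ shrinks geometrically after it. So a phase has at most ${\rm poly}\cdot\log(2S)={\rm poly}$ iterations. Lemma 5.1 and Remark 4.1 complete the proof. □

**Theorem 5.2.** *Under* A1 *and* A2, *CP can be solved deterministically in*

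$$(nd)^{O(1)}(m\log L)^{O(\log m)}$$

*operations. That is, the algorithm finds a point satisfying* (1.1), *or correctly declares that no feasible point has norm at most $2^L$.*

**Proof.** Theorems 3.1 and 5.1 give the bound ${\rm poly}\cdot(m\log(ndL))^{O(\log m)}$. It remains to absorb the factor $(\log nd)^{O(\log m)}$. This factor is at most $m^{O(\log m)}$ if $\log nd\le m$, and at most $(nd)^{O(1)}$ otherwise. □

## 6. Relation to exact feasibility

Theorem 5.2 allows $L$ to be exponentially large. That is enough for an exact decision, in view of two published results.

- A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there [3].
- Eliminating one block of existential quantifiers from a formula of length $\ell$, with integer coefficients and exponents in unary, produces polynomials whose degrees and coefficient bit lengths are at most $2^{\ell^{O(1)}}$ [2, Chapter 14].

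**Theorem 6.1.** *Let $f_1,\dots,f_m$, $m\ge2$, be polynomials with integer coefficients that are promised to be convex. Let them be given as lists of monomials, with exponents in unary and total length $\ell$. Then one can decide exactly whether $f_1(x)\le0,\dots,f_m(x)\le0$ has a real solution in $\ell^{O(\log m)}$ arithmetic operations and comparisons.*

**Proof.** If the system is feasible, let $t^*$ be the least value of $|x|^2$ over its solutions. If it is infeasible, let $t^*$ be the infimum of $t$ subject to $f_j(x)-t\le0$ for all $j$. In the second case the infimum is attained, by the first result, so $t^*>0$.

In either case $t^*$ is the endpoint of a half-line defined by an existential formula of length $\ell^{O(1)}$. By the second result, it is a root of a nonzero integer polynomial whose coefficients have at most $2^{\ell^{O(1)}}$ bits. Cauchy's root bounds give an $L=2^{\ell^{O(1)}}$, depending only on $\ell$, such that $t^*=0$ or $2^{-L}<t^*<2^L$. We may also assume that A2 holds.

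Apply Theorem 5.2 with $f_0=0$. If the system is feasible, then $X\ne\emptyset$ and a point is returned. If it is infeasible, no point satisfies (1.1), and the algorithm declares $X=\emptyset$. Finally, $n$, $d$, $m$, $\log L$ and the cost of an evaluation are all $\ell^{O(1)}$. □

Adding one inequality decides whether the optimal value of a convex polynomial program is at most a given rational number. This includes quadratically constrained convex programs and, in the arithmetic model, the exact problem of [16].

Each comparison can be answered by an oracle for PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive [1]. Theorem 6.1 therefore also gives a deterministic quasi-polynomial-time Turing machine with that oracle.

## 7. Conclusion

Convex polynomial programs can be solved to $L$ digits in $(nd)^{O(1)}(m\log L)^{O(\log m)}$ operations, and their feasibility can be decided exactly in quasi-polynomially many. The proof separates two difficulties. The orders of magnitude of the multipliers are found by a combinatorial search. For fixed orders of magnitude, the dominant degrees of the polynomials change at most $nd$ times, and long steps cross the ranges between these changes.

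The bound is not polynomial when $m$ grows. Its only superpolynomial factor comes from the search in Section 3, so a polynomial method for that search would make Theorems 5.2 and 6.1 polynomial. We make no claim of practical efficiency, since the exponents are large and the arithmetic is exact.
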